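# Decomposed State Abstraction Can Require Exponentially Many Samples, Even with Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value function decomposition splits a Q-function into additive parts so that each part can ignore most of the state. The number of parameters then falls from the product of the table sizes to their sum. This paper shows that the cost of learning need not fall with it, if the abstractions are only guaranteed to be exact for the optimal policy. We construct discounted MDPs with two actions, $m$ reward components, and effective horizon at most $m^2$, in which every component of the optimal Q-function is a lookup table with nine entries. In the worst case, any learner needs $2^{\Omega(\sqrt{m/\log m})}$ samples to choose a near-optimal first action. This holds even if it knows the transition model and can observe each reward component, without noise, at any state it likes. The bound carries over to hierarchical optimality for ALisp programs whose external value is split among the frames of the call stack. It also shows that planning with a linear optimal Q-function and stochastic transitions can require superpolynomially many samples with only two actions.

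## Introduction

The consequences of a decision often fall into several simple parts. A courier who turns left instead of right changes her expected fuel bill, her chance of a parking fine, and the lateness of each parcel in the van. The total depends on everything about her situation, but each part may depend on very little. An agent that keeps one small table per part stores far fewer numbers than an agent that keeps one table for the total. It is natural to expect that it will also need far less experience.

This expectation underlies a long line of work. Dietterich (2000) split the value function along subroutine boundaries and gave each part its own state abstraction. Andre and Russell (2002) did so for the language ALisp while preserving *hierarchical optimality*, that is, optimality among all completions of a partial program. They added a part $Q_e$ for the reward earned after the current subroutine returns. Since $Q_e$ tends to depend on many variables, Marthi, Russell, and Andre (2006) expanded it into one term for each frame of the call stack. Others have split the value according to the source of the reward (Russell & Zimdars 2003; van Seijen *et al.* 2017).

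Does a compact decomposition make the optimal policy cheap to learn? For a single table, it does. An abstraction that preserves just the optimal Q-values supports convergent value iteration and Q-learning on the abstract table (Tsitsiklis & Van Roy 1996; Li, Walsh, & Littman 2006). With several tables, this gives a cost proportional to the *product* of their sizes. The purpose of decomposition is to pay only for their *sum*. Efficient learning is known under stronger assumptions, such as repeated structure in the model (Wen *et al.* 2020) or a representation that fits the values of every policy (Lattimore, Szepesvári, & Weisz 2020). For policy evaluation, Cheikhi and Russo (2024) show that value-based estimators can fail to exploit decoupled structure.

The closest lower bounds concern optimal Q-functions that are linear in $D$ known features, over a horizon $H$. Weisz, Amortila, and Szepesvári (2021) proved an exponential bound using exponentially many actions. Wang, Wang, and Kakade (2021) adapted it to online learning with a constant action gap. Weisz, Szepesvári, and György (2022) reduced the number of actions to order $\min(D^{1/4},H^{1/2})$. They also showed that polynomially many samples suffice when the number of actions is fixed and transitions are deterministic, although computation remains hard in that case (Kane *et al.* 2022). To our knowledge, the case of a fixed number of actions and stochastic transitions has remained open. Our question gives the learner two further advantages: its features are small lookup tables, and every table receives its own reward signal and satisfies its own Bellman equation.

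The main contribution of this paper is to show that all these advantages together are insufficient. With two actions, effective horizon at most $m^2$, and $m$ nine-entry tables that are exact for the optimal policy, learning can require $2^{\Omega(\sqrt{m/\log m})}$ samples (Theorem 2). The bound applies to every algorithm and uses no complexity assumption. It yields a lower bound for ALisp with one table per stack frame (Corollary 1), and it settles the open linear case (Corollary 2).

We first fix the learning model and give a short lower bound that uses many actions. We then construct a two-action betting process whose Bellman equation hides its own solution, and split its value into small tables. The main theorem and its corollaries follow.

## Background

We consider finite MDPs with transition probabilities $P(s'\mid s,a)$, a start state $s_0$, and a discount factor $\beta<1$. The *effective horizon* is $1/(1-\beta)$. The reward is a sum of observable components, $r=r_1+\dots+r_m$. For a policy $\pi$, let

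$$Q_i^\pi(s,a)=\mathbb E\Big[\sum_{t\ge0}\beta^t r_i(s_t,a_t)\Big],$$

where the trajectory begins with $(s,a)$ and then follows $\pi$. Thus $Q^\pi=\sum_iQ_i^\pi$. We write $Q^*$ for the optimal Q-function.

A *learner* is an adaptive, possibly randomized algorithm with unlimited computation. It knows the family of MDPs from which its environment is taken. A *query* names any pair $(s,a)$ and returns the exact vector $(r_1(s,a),\dots,r_m(s,a))$ together with a sampled next state. After its queries, the learner names an action for $s_0$. It *succeeds* if that action is optimal. A lower bound in this model also applies to agents that must follow trajectories.

Vector norms are Euclidean, and $[\,\cdot\,]$ denotes the indicator of a condition.

## Value Function Decomposition

An abstraction for component $i$ is a map $z_i$ from state-action pairs to the entries of a table.

**Definition 1 (Exactness).** *The abstractions $z_1,\dots,z_m$ are exact if there is an optimal policy $\pi^*$ such that, for every $i$, the value $Q_i^{\pi^*}(s,a)$ depends only on $z_i(s,a)$.*

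Exact abstractions lose nothing: with the correct entries, maximizing the sum of the tables gives an optimal policy.

They also give the product bound mentioned above. The tuple $(z_1,\dots,z_m)$ determines $Q^*$. If we choose one representative pair for each value of the tuple, Bellman backups at the representatives form a contraction whose fixed point is the table of $Q^*$. These backups can be estimated by sampling.

To construct hard problems, we choose the values first and derive the rewards from them.

**Lemma 1.** *Fix $P$ and $\beta$. Let $q_1,\dots,q_m$ be any functions of $(s,a)$, and let $\pi$ be greedy for $q=\sum_iq_i$. Define*

$$r_i(s,a)=q_i(s,a)-\beta\,\mathbb E\big[q_i(s',\pi(s'))\mid s,a\big].\tag{1}$$

*Then $Q^*=q$, the policy $\pi$ is optimal, and $Q_i^\pi=q_i$ for every $i$.*

*Proof.* Equation 1 is the Bellman equation for $Q_i^\pi$. Its sum over $i$ is the Bellman optimality equation for $q$. Each has a unique solution. ∎

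When actions are plentiful, an additive version of the construction of Weisz, Amortila, and Szepesvári (2021) already forces a cost near the square root of the product.

**Theorem 1.** *Let $m\ge2$, let $n\ge m$ be prime, and let $\beta=m/(m+1)$. There is a family of MDPs with at most $n^{\lceil m/2\rceil}$ actions, $m$ reward components in $[-4,4]$, and common exact abstractions with $2n$ entries each, with the following property. Every learner making at most $N$ queries succeeds with probability at most $(N+1)/(n^{\lceil m/2\rceil}-1)$ on some member.*

*Proof.* Take a Reed–Solomon code of length $m$ and dimension $\lceil m/2\rceil$ over $\mathbb F_n$. Distinct codewords differ in at least $(m+1)/2$ places. The states are the codewords. In state $s$, the agent may move to any codeword $a\ne s$. Fix $s_0$, choose a hidden codeword $\theta\ne s_0$, and apply Lemma 1 to

$$q_i(s,a)=-[s_i\ne a_i]-\beta\,[a_i\ne\theta_i].$$

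The abstractions $z_i(s,a)=([s_i\ne a_i],a_i)$ are exact, and $|r_i|\le4$.

At $s\ne\theta$, action $\theta$ has value at least $-m$. Every other action has value at most $-(1+\beta)(m+1)/2=-m-\tfrac12$. So $\theta$ is the unique optimal action there, and Equation 1 gives $r_i(s,a)=-[s_i\ne a_i]$ whenever $a\ne\theta$.

Run the learner on these default rewards, which do not depend on $\theta$. Its real run can succeed only if $\theta$ is among the $N$ actions queried in the default run or is that run's answer. Averaging over $\theta$ gives the bound. ∎

This construction only hides one action among many. With two actions, the hidden information must be spread over a long sequence of decisions, and every intermediate value must still fit in the tables.

## A Betting Process

Let $d\ge1024$ be a power of 4. The hidden parameter is $\theta\in\{-1,1\}^d$. Let $\mathcal P$ be the set of unordered pairs of distinct indices. For $p=\{i,j\}$, put $\chi_p=\theta_i\theta_j$. Write $\chi=(\chi_p)_{p\in\mathcal P}$, and separately set $\chi_0=1$.

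We call a function of $\theta$ *affine* if it is a linear combination of $1$ and the $\chi_p$. These functions are linearly independent, so the coefficients of an affine function are well defined.

We use the constants

$$L=d^{5/2},\qquad \tau=\frac{d^3}{32},\qquad R=4L^2=4d^5,\qquad \rho=\frac{8d}{R},\qquad \beta=\frac1{1+\rho/4}.$$

Here $\tau$ is an even integer, $R$ is a power of 2, and $1/(1-\beta)=2d^4+1$.

Think of $\chi_p$ as the worth of a contract. The agent's *holdings* are a vector in

$$\mathcal B=\{u\in\mathbb Z^{\mathcal P}:\|u\|\le R\},$$

and are worth $u\cdot\chi$. At every step the agent must take one side of an offer.

**Definition 2 (Offer).** *An offer is a triple $o=(w,\delta,c)$ with $w,\delta\in\mathbb Z^{\mathcal P}$ and $c\in\mathbb Z$. Action $a\in\{-1,1\}$ results in holdings $w+a\delta$ and cash $ac$. We write $\phi_p(o,a)=w_p+a\delta_p$ for $p\in\mathcal P$, and $\phi_0(o,a)=ac$. The value of the action is*

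$$q(o,a)=\sum_{p\in\mathcal P\cup\{0\}}\phi_p(o,a)\chi_p=w\cdot\chi+a(\delta\cdot\chi+c).\tag{2}$$

The better action is $a^*=\operatorname{sign}(\delta\cdot\chi+c)$. An agent that knows $\theta$ gains $|\delta\cdot\chi+c|$ by taking it.

We will arrange for the expected gain to equal a constant plus roughly a fraction $\rho$ of the worth of the current holdings. The environment can then shrink the holdings a little and repay the agent through the next offer. It never has to pay a contract's worth directly, which would reveal $\theta$. The difficulty is that the agent can also use the offers to enlarge its holdings. The shrinkage must outweigh this under every policy.

### Choosing the bets

A random threshold turns an absolute value into a square. This is a discrete form of the representation of the quadratic scoring rule as a mixture of binary decisions (Schervish 1989).

**Lemma 2.** *Let $t$ be uniform on the odd integers in $(-\tau,\tau)$, and let $y$ be an even integer with $|y|\le\tau$. Then*

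$$\mathbb E[\operatorname{sign}(y-t)]=\frac y\tau,\qquad \mathbb E[-t\operatorname{sign}(y-t)]=\frac{\tau^2-y^2}{2\tau}.$$

*Proof.* There are $\tau$ values of $t$. The $(\tau+y)/2$ values below $y$ sum to $(y^2-\tau^2)/4$. The $(\tau-y)/2$ values above $y$ sum to $(\tau^2-y^2)/4$. ∎

Next we express the worth of the holdings, approximately, as a sum of squares. We choose the squares so that all but one are almost useless for enlarging the holdings. For $u\in\mathcal B$, let $U$ be the symmetric $d\times d$ matrix with zero diagonal and entries $U_{ij}=u_{\{i,j\}}$. Let $U_k$ be its $k$th row.

**Lemma 3.** *For each $u\in\mathcal B$ there are an index $k$ and vectors $v_1,\dots,v_d\in(2\mathbb Z)^d$ such that*

1. *$\|v_l\|\le2L$ for all $l$;*
2. *$|U_k\cdot v_1|\le3Rd^2$, and $|U_k\cdot v_l|\le2R$ for $l\ge2$;*
3. *the vector $g\in\mathbb R^{\mathcal P}$ with entries $g_{\{i,j\}}=\frac1{2d\tau}\sum_l v_{li}v_{lj}$ satisfies $\|g-\rho u\|\le64$.*

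*Proof.* The squared Frobenius norm of $U$ is at most $2R^2$. Hence some row satisfies $\|U_k\|\le R\sqrt{2/d}$, and the eigenvalues of $C=I+U/(2R)$ lie in $[0,2]$.

Choose an orthonormal basis $e_1,\dots,e_d$ in which $e_2,\dots,e_d$ are orthogonal to $C^{1/2}U_k$. Put $\tilde v_l=LC^{1/2}e_l$. Then

$$\sum_l\tilde v_l\tilde v_l^\top=L^2C,\qquad \|\tilde v_l\|\le\sqrt2L,\qquad U_k\cdot\tilde v_l=0\quad(l\ge2).$$

Obtain $v_l$ by rounding each coordinate of $\tilde v_l$ to a nearest even integer. Then $\|v_l-\tilde v_l\|\le\sqrt d$, which gives part 1.

For part 2, Cauchy–Schwarz gives $|U_k\cdot v_1|\le2\sqrt2Rd^2$. For $l\ge2$ it gives $|U_k\cdot v_l|=|U_k\cdot(v_l-\tilde v_l)|\le\sqrt2R$.

For part 3, using $\tilde v_l$ in the definition of $g$ would give exactly $L^2u/(4d\tau R)=\rho u$. Each matrix $v_lv_l^\top-\tilde v_l\tilde v_l^\top$ has Frobenius norm at most $4L\sqrt d$. The total error is therefore at most $d\cdot4L\sqrt d/(2d\tau)=64$. ∎

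Fix such a choice for every $u$. Note that $\|g\|\le8d+64\le9d$.

**Definition 3 (Next offer).** *For $u\in\mathcal B$, the distribution $\mu_u$ draws an offer as follows. First, $(\delta,c)$ is drawn from these cases.*

- ***Bet $l$**, with probability $1/(2d)$ for each $l$. Set $\delta_{\{k,j\}}=v_{lj}$ for $j\ne k$, and set the other coordinates of $\delta$ to zero. Draw $t$ as in Lemma 2 and set $c=v_{lk}-t$.*
- ***Audit of $f$**, with probability $1/(2|\mathcal P|)$ for each $f\in\mathcal P$. Let $\delta$ be the unit vector at $f$, and let $c=0$.*

*Put $\lambda=1-\rho/4-\rho d$ for bet 1, and $\lambda=1-\rho/4$ in all other cases. Obtain $w$ by randomly rounding each coordinate of $\lambda u+\rho u-g$ to an adjacent integer, preserving its expectation.*

The distribution $\mu_u$ does not depend on $\theta$. The audits will be needed when we split the value into components.

Since $\mathbb E\lambda=1-3\rho/4$, we have

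$$\mathbb E\,w=u/\beta-g.\tag{3}$$

Write $y_l=\theta_k(v_l\cdot\theta)$, which is an even integer. Then

$$\delta\cdot\chi+c=\begin{cases}y_l-t&\text{for bet }l,\\ \chi_f&\text{for an audit of }f.\end{cases}\tag{4}$$

**Lemma 4.** *Every offer in the support of $\mu_u$ satisfies $w\pm\delta\in\mathcal B$ and $|c|\le3d^3$. For every $\theta$, it also satisfies $1\le|\delta\cdot\chi+c|\le3d^3$.*

*Proof.* We have $|c|\le2L+\tau$ and $|y_l-t|\le2L\sqrt d+\tau$, and both bounds are at most $3d^3$. Also, $y_l-t$ is odd. By Equation 4, it remains only to bound $\|w\pm\delta\|$.

By Lemma 3, $\|w-\lambda u\|\le64+\sqrt{|\mathcal P|}\le d$ and $\|\delta\|^2\le4L^2=R$. Since $\lambda\ge\frac12$,

$$\|\lambda u\pm\delta\|^2\le\lambda^2R^2+2\lambda|u\cdot\delta|+R\le\Big(\lambda R+\frac{|u\cdot\delta|}R+1\Big)^2.$$

Consequently,

$$\|w\pm\delta\|\le\lambda R+\frac{|u\cdot\delta|}R+1+d.$$

For bet $l$ we have $u\cdot\delta=U_k\cdot v_l$. For bet 1, therefore, $\lambda R=R-2d-8d^2$ and $|u\cdot\delta|/R\le3d^2$. For every other bet and every audit, $\lambda R=R-2d$ and $|u\cdot\delta|/R\le2$. In both cases the bound is at most $R$. ∎

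### The expected value of the next offer

**Definition 4 (Typicality).** *The parameter $\theta$ is typical for $u$ if $|v_l\cdot\theta|\le\tau$ for all $l$.*

For fixed $u$ and uniformly random $\theta$, Hoeffding's inequality and a union bound give

$$\Pr[\theta\text{ is not typical for }u]\le2d\exp\Big(-\frac{\tau^2}{8L^2}\Big)=2d\,e^{-d/8192}.\tag{5}$$

**Lemma 5.** *For each $u\in\mathcal B$ there are affine functions $h_p$, for $p\in\mathcal P\cup\{0\}$, such that*

1. *$\mathbb E_{o\sim\mu_u}[\phi_p(o,a^*)]\,\chi_p=h_p(\theta)$ whenever $\theta$ is typical for $u$;*
2. *$\sum_ph_p(\theta)-u\cdot\chi/\beta$ is constant on all of $\{-1,1\}^d$;*
3. *for every $f\in\mathcal P$, the coefficient of $\chi_f$ in $h_p$ has magnitude at most $2R$.*

*Proof.* For each index $j$, define

$$G_j(\theta)=\frac1{2d\tau}\sum_lv_{lj}\theta_j(v_l\cdot\theta).$$

Because $\theta_j^2=1$, this equals a constant plus $\sum_{f\ni j}g_f\chi_f$. In particular it is affine, and

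$$\sum_jG_j=\frac1{2d\tau}\sum_ly_l^2=2\,g\cdot\chi+\text{constant}.\tag{6}$$

Suppose $\theta$ is typical. Given bet $l$, Lemma 2 shows that $\mathbb E\,a^*=y_l/\tau$. For $p=\{k,j\}$, the bets therefore contribute

$$\frac1{2d}\sum_l\frac{\theta_k(v_l\cdot\theta)}\tau\,v_{lj}\,\theta_k\theta_j=G_j$$

to $\mathbb E[a^*\delta_p]\chi_p$. They contribute nothing if $k\notin p$. In the audit of $p$ we have $a^*=\chi_p$, so that audit contributes $1/(2|\mathcal P|)$. Together with Equation 3, this proves part 1 for $p\in\mathcal P$ with

$$h_p=\Big(\frac{u_p}\beta-g_p\Big)\chi_p+\frac1{2|\mathcal P|}+\begin{cases}G_j&\text{if }p=\{k,j\},\\0&\text{if }k\notin p.\end{cases}$$

For the cash coordinate, Lemma 2 and Equation 6 give

$$\mathbb E[a^*c]=\frac1{2d}\sum_l\Big(\frac{v_{lk}y_l}\tau+\frac{\tau^2-y_l^2}{2\tau}\Big)=G_k+\frac\tau4-\frac12\sum_jG_j.$$

We take the last expression as $h_0$.

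These formulas define the $h_p$ on the whole cube. Their sum is $(u/\beta-g)\cdot\chi+\frac12\sum_jG_j$ plus a constant, so Equation 6 gives part 2. Each coefficient in part 3 has magnitude at most $R/\beta+2\|g\|\le R+20d\le2R$. ∎

Thus, for typical $\theta$, the worth of the current holdings equals the discounted expected value of the next offer, up to a known constant. The total reward will reveal nothing about a typical $\theta$.

## State Abstraction with Nine-Entry Tables

Two tasks remain. Each table must have constant size, and each individual reward component must also reveal nothing. For the first task we write the coordinates of $\phi$ in signed binary digits. For the second we let the agent's action in an audit move reward between components without changing the total.

Both steps use unbiased rounding. The second kind of rounding below is systematic sampling (Madow 1949). Let $J=\log_2R$.

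**Lemma 6.**

1. *For every integer $y$ with $|y|\le R$, there are random digits $x_0,\dots,x_J\in\{-1,0,1\}$ such that $\sum_j2^jx_j=y$ always, and $\mathbb E[2^jx_j]=[j=J]\,y$.*
2. *For every $T\in[-1,1]^m$ with $\sum_iT_i=0$, there is a random $b\in\{-1,0,1\}^m$ such that $\sum_ib_i=0$ always, and $\mathbb E\,b=T$.*

*Proof.* For part 1, start with remainder $y$ and process $j=0,\dots,J-1$. If the remainder is an odd multiple of $2^j$, choose $x_j=\pm1$ uniformly. Otherwise set $x_j=0$. Subtract $2^jx_j$. The new remainder is a multiple of $2^{j+1}$, and it stays in $[-R,R]$ because $2^{j+1}$ divides $R$. The final remainder defines $2^Jx_J$. The earlier digits have mean zero, so this last term has mean $y$.

For part 2, let $S_i=T_1+\dots+T_i$ with $S_0=0$, and draw $\xi$ uniformly from $[0,1)$. Set $b_i=\lfloor S_i+\xi\rfloor-\lfloor S_{i-1}+\xi\rfloor$. Then $b_i$ is $\lfloor T_i\rfloor$ or $\lceil T_i\rceil$ and has mean $T_i$. The sum telescopes to zero. ∎

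We now define an MDP $\mathcal M_\theta$ for each $\theta$. Its actions are $\pm1$. Its components are indexed by $i=(p,j)$, where $p\in\mathcal P\cup\{0\}$ and $0\le j\le J$. Their number is

$$m=(|\mathcal P|+1)(J+1)=\Theta(d^2\log d).$$

**States.** The *initial offer* has $w=0$, $c=0$, and $\delta$ equal to $R$ times the unit vector at $\{1,2\}$. An offer is *admissible* if it is the initial offer or lies in the support of some $\mu_u$.

A state is a triple $s=(x^{+1},x^{-1},b)$ of vectors in $\{-1,0,1\}^m$. We require that $\sum_ib_i=0$ and that, for some admissible offer $o$,

$$\sum_j2^jx^a_{p,j}=\phi_p(o,a)\qquad\text{for all }p\text{ and }a.$$

The state determines $o$. The start state $s_0$ is any fixed encoding of the initial offer with $b=0$.

**Tables.** Put $M=8|\mathcal P|R$. For $i=(p,j)$, define

$$q_i(s,a)=2^jx^a_i\chi_p+Mab_i,\qquad z_i(s,a)=(x_i^a,\;ab_i).\tag{7}$$

The abstraction $z_i$ takes at most nine values and does not depend on $\theta$. For each $\theta$, the value $q_i$ is a function of $z_i$. The terms $Mab_i$ cancel in the sum, so $\sum_iq_i(s,a)=q(o,a)$. By Lemma 4 and the form of the initial offer, the greedy action $a^*$ is unique in every state.

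**Transitions.** Fix $(s,a)$, and let $u$ be the resulting holdings. They lie in $\mathcal B$, by Lemma 4 or by the form of the initial offer. Take the functions $h_p$ for this $u$. For $i=(p,j)$, consider the affine function

$$\Delta_i(\theta)=\frac{q_i(s,a)}\beta-[j=J]\,h_p(\theta)=\alpha_i+\sum_{f\in\mathcal P}T_{if}\chi_f.\tag{8}$$

Its coefficients $\alpha_i$ and $T_{if}$ depend only on $(s,a)$.

Lemma 5(3) gives $|T_{if}|\le R/\beta+2R\le4R$. Moreover, $\sum_iq_i(s,a)$ equals $u\cdot\chi$ plus a constant, so $\sum_i\Delta_i$ is constant by Lemma 5(2). Hence $\sum_iT_{if}=0$ for every $f$.

The next state is drawn in three steps.

1. Draw an offer $o'$ from $\mu_u$.
2. Encode every coordinate of $\phi(o',+1)$ and $\phi(o',-1)$ using Lemma 6(1). All have magnitude at most $R$ by Lemma 4.
3. If $o'$ is a bet, set $b'=0$. If it is an audit of $f$, draw $b'$ using Lemma 6(2), with $\mathbb E\,b'_i=T_{if}/(4R)$.

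None of these steps uses $\theta$.

**Rewards.** The reward components of $\mathcal M_\theta$ are given by Equation 1, applied to Equation 7.

**Lemma 7.** *If $\theta$ is typical for the holdings that result from $(s,a)$, then $r_i(s,a)=\beta\alpha_i$ for every $i$. In particular, the whole reward vector is the same for all such $\theta$.*

*Proof.* Fix $\theta$. At the next state $s'$, the greedy action $a^*$ depends only on $o'$. Conditioning on $o'$ and using Lemma 6(1), the first term of $q_i(s',a^*)$ has expectation

$$[j=J]\,\mathbb E[\phi_p(o',a^*)]\,\chi_p.$$

By Lemma 5(1), this equals $[j=J]\,h_p(\theta)$.

The second term is zero for a bet. In an audit of $f$ we have $a^*=\chi_f$. So the second term has expectation

$$\sum_f\frac1{2|\mathcal P|}\,M\chi_f\,\frac{T_{if}}{4R}=\sum_fT_{if}\chi_f.$$

Equations 1 and 8 now give $r_i(s,a)=\beta\big(\Delta_i(\theta)-\sum_fT_{if}\chi_f\big)=\beta\alpha_i$. ∎

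## The Lower Bound

From now on, all rewards and values of $\mathcal M_\theta$ are divided by $R$.

**Theorem 2 (Exact abstractions do not ensure efficient learning).** *Let $d\ge1024$ be a power of 4. The MDPs $\mathcal M_\theta$ have two actions, $m=\Theta(d^2\log d)$ reward components, and effective horizon $2d^4+1\le m^2$. They share their states, transition probabilities, and abstractions. They have the following properties.*

1. *The abstractions are exact, and each has at most nine entries.*
2. *Rewards are deterministic. The total reward lies in $[-1,1]$, and each component lies in $[-8d^2,8d^2]$.*
3. *The two actions have optimal values $+1$ and $-1$, in some order, at $s_0$. Their optimal values differ by at least $1/(2d^5)$ at every state.*
4. *For every learner making at most $N$ queries, there is a $\theta$ on which it succeeds with probability at most*

$$\tfrac12+2dN\,e^{-d/8192}.\tag{9}$$

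*In particular, succeeding with probability $2/3$ on every member requires $2^{\Omega(\sqrt{m/\log m})}$ queries.*

*Proof.* Part 1 follows from Lemma 1 and Equation 7.

For part 2, work first with the undivided values. We have $|q_i|\le R+M\le4d^2R$, so $|r_i|\le8d^2R$. If $s$ encodes $(w,\delta,c)$, then Equations 2 and 3 give, for every $\theta$,

$$r(s,a)=ac+\beta\big(g\cdot\chi-\mathbb E|\delta'\cdot\chi+c'|\big).$$

By Lemma 4, this has magnitude at most $6d^3+9d^2\le R$.

For part 3, we have $Q^*(s_0,a)=a\,\theta_1\theta_2$, and the same holds at any other encoding of the initial offer. At the remaining states, Lemma 4 shows that the gap is at least $2/R$.

For part 4, define the *default run* of the learner by answering each query $(s,a)$ with the reward vector $(\beta\alpha_i/R)_i$ and a sample from the common transition law. Draw $\theta$ uniformly and independently of this run. The run's answer equals $\theta_1\theta_2$ with probability exactly $1/2$.

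Condition on the default run. By Equation 5, the probability that $\theta$ is not typical at some queried pair is at most $2dNe^{-d/8192}$. Outside this event, Lemma 7 shows that the run on $\mathcal M_\theta$ with the same random choices coincides with the default run. So Equation 9 bounds the success probability averaged over $\theta$, and hence bounds it for some $\theta$. ∎

A wrong first action loses 2 in value, so the theorem also rules out learning a near-optimal policy. The loss does not come from a near tie or from noise in the rewards. On any fixed polynomial-size set of state-action pairs, almost all the candidate tables satisfy every component's Bellman equation exactly, with the same rewards.

### ALisp programs

At a choice point, Andre and Russell (2002) write $Q=Q_r+Q_c+Q_e$. The three terms cover the current action, the rest of the current subroutine, and everything after it returns. The external part $Q_e$ is a sum of *shares*, one for each enclosing stack frame. A frame's share is the expected reward earned from the moment control returns to it until it exits (Marthi, Russell, & Andre 2006).

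Consider the following program, started at `(frame m)`.

```lisp
(defun frame (i)
  (if (= i 0)
      (loop until (stopped) do
            (choice play (action 'plus) (action 'minus)))
      (progn (call frame (- i 1))
             (action 'collect))))
```

**Corollary 1.** *For $d$ and $m$ as in Theorem 2, there is a family of undiscounted episodic environments for this program, with rewards and expected episode length bounded by a polynomial in $m$, such that the following hold.*

1. *At the choice point, $Q_r=Q_c=0$ under every policy.*
2. *Under the hierarchically optimal policy, each frame's share of $Q_e$ at that point is a nine-entry table under a known abstraction.*
3. *A wrong first choice loses 2 in value. Making the right one with probability $2/3$ on every member requires $2^{\Omega(\sqrt{m/\log m})}$ environment steps, even with arbitrary resets.*

*Proof.* While the loop runs, the environment state is a state $s$ of $\mathcal M_\theta$. Action $a$ pays zero. With probability $\beta$, the state then moves as in $\mathcal M_\theta$. Otherwise the loop stops, and the environment fills $m$ boxes with independent payoffs $\pm8d^2/(1-\beta)$. Box $i$ has mean $r_i(s,a)/(1-\beta)$. The $i$th `collect`, which is executed by frame $i$, pays the contents of box $i$.

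Part 1 is immediate. Counting steps from 0, the loop stops after step $t$ with probability $(1-\beta)\beta^t$. Under a policy $\pi$, the share of frame $i$ is therefore $Q_i^\pi(s,a)$. So the hierarchically optimal policy is the optimal policy of $\mathcal M_\theta$, which gives part 2. Each environment step can be simulated with at most one query to $\mathcal M_\theta$, so Theorem 2 gives part 3. ∎

### Linear function approximation

Andre and Russell also proposed applying function approximation to the three parts separately. In Corollary 1, the optimal $Q_e$ is exactly linear in $|\mathcal P|+1$ known features by Equation 2, and the other two parts vanish. Exact linear fits to all three optimal parts at the choice point therefore do not ensure efficient learning.

The construction also applies to the fixed-horizon setting of Weisz, Szepesvári, and György (2022), where a query returns a sampled reward and next state.

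**Corollary 2.** *For each $d$ as above, there is a family of undiscounted MDPs with two actions, stochastic transitions, random rewards in $[0,1]$, and horizon $H=2d^5+d+1$. Their optimal Q-functions are linear in a common map of $D=\binom d2+1$ features, with feature and parameter norms polynomial in $d$. The two initial actions differ in value by 1. Choosing the better one with probability $2/3$ on every member requires $2^{\Omega(\sqrt D)}$ queries.*

*Proof.* Use the transitions of $\mathcal M_\theta$ at steps $t=0,\dots,H-1$. Before the last step, pay $\beta^tr(s,a)$. At the last step, pay $\operatorname{sign}Q^*(s,a)$ with probability $\beta^{H-1}|Q^*(s,a)|$, and zero otherwise. Hiding the final values in rare rewards follows Weisz, Amortila, and Szepesvári (2021).

We have $|Q^*|\le\sqrt{|\mathcal P|}+1\le d$ and $\beta^{H-1}\le e^{-d}$. The last reward is therefore nonzero with probability at most $de^{-d}$. Backward induction shows that the optimal Q-function at step $t$ is $\beta^tQ^*$.

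Replace each reward $r$ by $(1+r)/2$. The optimal Q-function becomes $(\beta^tQ^*+H-t)/2$. By Equation 2, this is linear in the parameter $(\chi_0,\chi)$, with known features of polynomial norm.

Repeat the proof of Theorem 2(4), with the default answers rescaled in the same way and with default answer $1/2$ at the last step. Each query departs from its default answer with probability at most $2de^{-d/8192}$. So Equation 9 still holds. ∎

## Discussion and Future Work

An abstraction that preserves optimal values reduces both storage and learning cost when it describes the whole Q-function. When separate abstractions describe its parts, the saving in storage remains, but the saving in learning can disappear. Several limits of this result suggest further work.

- *Stronger conditions on the abstraction.* Our tables are guaranteed to be exact only for the optimal policy. Tables that are exact for every policy allow polynomial learning from queries (Lattimore, Szepesvári, & Weisz 2020). Andre and Russell's conditions on $Q_r$ and $Q_c$ range over all consistent policies, whereas their condition on $Q_e$ concerns only optimal values. Corollary 1 shows that preserving optimal values is not enough once $Q_e$ is divided among many frames. It makes no claim about the case where $Q_e$ is a single small table. Finding a weak sufficient condition that programmers can check is the main open problem.

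- *The right exponent.* For nine-entry tables, the product bound is $2^{O(m)}$ times a polynomial, while our lower bound is $2^{\Omega(\sqrt{m/\log m})}$. The horizon must also grow, because sparse sampling has cost independent of $m$ when the horizon and number of actions are fixed (Kearns, Mansour, & Ng 2002). We have not optimized the horizon or the constants, and the bound is asymptotic.

- *Few large tables.* For fixed $m$, Theorem 1 and the product bound place the exponent of the table size between $m/2$ and $m$. That theorem uses many actions. We do not know how this exponent grows with $m$ when there are only two.
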